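# A Submodular Width for Datalog over Dioids: Grounding All Expansions at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Datalog program is a union of conjunctive queries, its expansions, and there are usually infinitely many of them. Each can be evaluated in time governed by its submodular width. We ask whether the whole union can be evaluated at the cost of its hardest member. We prove that it can, over every dioid and up to a factor $m^\varepsilon$ in the input size $m$, whenever the expansions form a regular class, for example a class definable in monadic second-order logic. For an arbitrary program we prove the same bound with a width that also accounts for the shape of derivation trees. The main tool is a query-independent index. In time $O(m^{w+\varepsilon})$, for fixed arity and $w\ge1$, it lists bags of constants that suffice to decompose every match of every conjunctive query of submodular width at most $w$, however large the query is. We also prove unconditional lower bounds for every program, with entropic width in place of submodular width. For regular programs, we determine the worst-case size of groundings valid over all dioids up to a constant factor, as a function of the domain size.

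## 1 Introduction

Datalog over a semiring expresses reachability, shortest paths and provenance in one language [13]. Zhao, Deep, Koutris, Roy and Tannen [19] asked for the best running time of a given program, in terms of the input size $m$ and the domain size $n$. Their method first builds a *grounding*, an equivalent system of polynomial equations, and then computes its least fixpoint. The second phase is near-linear for semirings of finite rank and for totally ordered absorptive semirings. For these semirings, the cost is that of the grounding.

Their groundings are built one rule at a time. If the IDBs have arity at most $\alpha$ and the rule bodies have submodular width at most $\mathsf{sw}$, their bound over a dioid is

$$\widetilde O\big(n^{\alpha-1}(m^{\mathsf{sw}}+n^{\alpha\cdot \mathsf{sw}})\big).\tag{1}$$

They show that (1) is tight for one family of non-recursive programs. They also observe that for $\alpha=1$ it equals the cost of the rule bodies, so monadic recursion is free.

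For other programs, the rules can be a poor guide to the cost. Consider the following program, where variables missing from a head are summed over:

$$
\begin{aligned}
L(x,y,x',y')&\leftarrow A(x,x')\otimes B(y,y')\otimes C(x',y'),\\
L(x,y,x',y')&\leftarrow L(x,y,u,v)\otimes L(u,v,x',y'),\\
T(x',y')&\leftarrow S(x,y)\otimes L(x,y,x',y').
\end{aligned}\tag{2}
$$

The relation $L$ can have $\Omega(m^2)$ facts. Yet every conjunctive query (CQ) obtained by unfolding $T$ is a ladder, which has submodular width $3/2$.

This suggests measuring a program by its unfoldings, or *expansions*. The known algorithms that attain submodular width [1, 2, 17] do not yield such a bound. They partition the data for one fixed query, with an overhead that grows rapidly with the query. A program has infinitely many expansions, and the size of those that matter grows with the database.

**Our Contribution.** We show that one preprocessing of the database serves all CQs at once (Theorem 3.1). We use it to prove the following results.

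- A program whose expansions form a regular class can be grounded over all dioids in time $O(m^{w+\varepsilon})$, where $w\ge 1$ bounds the submodular widths of its expansions (Theorem 3.2). The arity of the IDBs plays no role.
- Every program satisfies the same bound for a *tagged* width (Theorem 3.3). This width never exceeds the exponent of (1).
- The entropic versions of both widths give unconditional lower bounds, which allow the grounding itself to be recursive (Theorem 3.5). For regular programs and groundings valid over all dioids, the upper and lower bounds meet when size is measured in $n$ (Corollary 3.6).

In terms of $m$, the bounds can differ by the gap between entropic and submodular width. That gap already exists for a single CQ [16], and we do not close it.

## 2 Preliminaries

### 2.1 Datalog over Semirings

***Semirings.*** As in [19], semirings are commutative, naturally ordered and $\omega$-continuous. A *dioid* has idempotent $\oplus$. Examples are the Boolean semiring and $\mathsf{Trop}^+=(\mathbb R_{\ge0}\cup\{\infty\},\min,+)$.

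***Programs.*** A program $P$ is a finite set of sum-product rules with a target IDB $T$. Rules with the same head predicate are added. Rules have nonempty bodies and no constants. The variables of a head are distinct and occur in the body. An *instance* $I$ is a set of annotated EDB facts.

***Patterns & Expansions.*** A *pattern* $Q$ is a finite multiset of EDB atoms together with a head tuple of variables, where every variable occurs in an atom. A *match* of $Q$ in $I$ maps variables to constants so that each atom becomes a fact of $I$. Its *monomial* is the product of these facts, and its *answer* is the image of the head.

An *expansion* of $P$ is a pattern obtained from $T(\bar x)$ by repeatedly replacing an IDB atom by a rule body, with fresh non-head variables. Let $\mathrm{Mon}_P(\bar a)$ be the set of monomials of all matches of expansions with answer $\bar a$. The least fixpoint is the sum over derivation trees [13]. Over a dioid, the value of $T(\bar a)$ is therefore the sum of $\mathrm{Mon}_P(\bar a)$.

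A *homomorphism* of patterns maps variables to variables and atoms to atoms, respecting predicates, arguments and heads. An expansion $Q$ is *irredundant* if every homomorphism from an expansion to $Q$ that is bijective on atoms is an isomorphism. If $Q$ is not irredundant, its matches pull back to an expansion with as many atoms and more variables, keeping their monomials and answers. This can repeat only finitely often. Hence the irredundant expansions already produce $\mathrm{Mon}_P(\bar a)$.

***Groundings.*** A *grounding* $G$ for $I$ is a system of polynomial equations whose coefficients are facts of $I$ or $\mathbf 1$. Some variables are designated as outputs $T(\bar a)$, and a missing output has value $\mathbf 0$. The size $|G|$ counts occurrences of symbols. Let $\mathrm{Mon}_G(\bar a)$ be the set of monomials of the derivation trees of $T(\bar a)$ in $G$.

We call $G$ *$\sigma$-equivalent* to $P$ if its least fixpoint gives the target under every annotation of $I$ in $\sigma$. We call it *universal* if $\mathrm{Mon}_G(\bar a)=\mathrm{Mon}_P(\bar a)$ for all $\bar a$. This is the same as equivalence over every dioid, because sets of monomials themselves form a dioid.

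***Parameters & Computational Model.*** We use data complexity on the word RAM, and all algorithms are deterministic. Let $r\ge1$ bound the EDB arities, and fix $0<\nu\le1$. An *$(m,\nu)$-instance* has at most $m$ facts and $n\le r\,m^\nu$ constants. The choice $\nu=1$ imposes no restriction on $n$.

### 2.2 Widths

A *tree decomposition* of $Q$ is a tree of bags of variables in which the bags containing any one variable are connected. Each atom must lie in a bag, and **so must the head**. Our widths thus include the worst-case output size.

A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. Let $\Gamma_\nu(Q)$ consist of the polymatroids on the variables of $Q$ that are at most $1$ on each atom and at most $\nu$ on each variable. Put

$$\mathsf{subw}_\nu(Q)=\max_{h\in\Gamma_\nu(Q)}\ \min_{\mathcal T}\ \max_{X\in\mathcal T}h(X),$$

where $\mathcal T$ ranges over tree decompositions and $X$ over bags. For an empty head and $\nu=1$, this is Marx's submodular width [17].

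The *entropic width* $\mathsf{entw}_\nu(Q)$ replaces the outer maximum by a supremum over *entropic* $h\in\Gamma_\nu(Q)$. By this we mean positive multiples of entropy functions of finitely supported random variables.

We write $\mathsf{subw}^*_\nu(P)$ and $\mathsf{entw}^*_\nu(P)$ for the suprema of these widths over the irredundant expansions of $P$. We assume throughout that $P$ has at least one expansion.

### 2.3 Regular Programs

Encode the head of a pattern as an extra atom $\mathsf{Out}(\bar x)$. An *$s$-fragment* is a finite set of variables with a finite multiset of atoms and a tuple of $s$ distinct variables, its *ports*. Isolated variables are allowed. The gluing $F\parallel F'$ of two $s$-fragments is their disjoint union with corresponding ports identified.

For an isomorphism-closed class $\mathcal Q$ of patterns, define

$$F\equiv F'\iff \text{for all $s$-fragments } C,\quad \big(F\parallel C\in\mathcal Q\Leftrightarrow F'\parallel C\in\mathcal Q\big),$$

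where ports are ignored in testing membership. The class is *regular* if $\equiv$ has finitely many classes for each $s$. A program is regular if its class of expansions is regular.

**Fact 2.1 (Courcelle [5]).** *If a class of patterns is defined by a sentence of monadic second-order logic (MSO), with quantifiers over variables, atoms and sets of them, then it is regular.*

For example, program (2) is regular. So are the usual programs for conjunctive regular path queries, whose expansions are subdivisions of finitely many fixed graphs with labels from regular languages.

## 3 Framework and Main Results

We build a grounding in two steps. The first looks only at the data and lists sets of constants that may serve as bags. The second runs a finite automaton for the expansions over those bags.

**Theorem 3.1 (Index).** *Fix $r$, $\nu$, $w\ge1$ and $\varepsilon>0$. There are a constant $k$ and an algorithm that, given an $(m,\nu)$-instance, computes in time $O(m^{w+\varepsilon})$ a subset-closed family $\mathcal B$ of sets of at most $k$ constants with the following property. For every pattern $Q$ and every match $t$ of $Q$, there is $h\in\Gamma_\nu(Q)$ such that every set $X$ of variables satisfies*

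$$h(X)\le w\ \Longrightarrow\ |X|\le k\ \text{ and }\ t(X)\in\mathcal B .$$

Neither $k$ nor $\mathcal B$ depends on $Q$. If $\mathsf{subw}_\nu(Q)\le w$, then each match of $Q$ maps all bags of some tree decomposition into $\mathcal B$. The decomposition may depend on the match.

### 3.1 Grounding Generation

***Upper Bounds.*** Our first result shows that regular recursion costs no more than the expansions do.

**Theorem 3.2.** *Let $P$ be regular, let $w=\max\{1,\mathsf{subw}^*_\nu(P)\}$, and let $\varepsilon>0$. On $(m,\nu)$-instances, a universal grounding can be constructed in time $O(m^{w+\varepsilon})$.*

In a non-regular program, distant parts of an expansion constrain each other through the derivation tree. We make this tree part of the pattern. The *tagged program* $P^+$ replaces each rule

$$\rho:\quad U(\bar x)\leftarrow \bigotimes_{i\le p}U_i(\bar y_i)\otimes\bigotimes_l R_l(\bar v_l),$$

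with IDBs $U_i$ and EDBs $R_l$, by

$$U(z,\bar x)\leftarrow N_\rho(z,z_1,\dots,z_p)\otimes\bigotimes_{i\le p}U_i(z_i,\bar y_i)\otimes\bigotimes_l R_{\rho,l}(z,\bar v_l).$$

Its target is given by $T^+(\bar x)\leftarrow \mathsf{Root}(z)\otimes T(z,\bar x)$. The predicates $N_\rho$, $R_{\rho,l}$ and $\mathsf{Root}$ are new EDBs. The variables $z,z_i$ are *tags*. They range over a separate set of $c\ge1$ constants, which are not counted in $n$.

For an expansion $Q$ of $P^+$, let $Q^-$ result from erasing the tags and the $N_\rho$ and $\mathsf{Root}$ atoms. Let $\mathrm{TD}_j(Q)$ be the set of tree decompositions of $Q$ with at most $j$ tags per bag. Define

$$\mathsf{subw}^+_\nu(P)=\inf_j\ \sup_Q\ \max_{h\in\Gamma_\nu(Q^-)}\ \min_{\mathcal T\in \mathrm{TD}_j(Q)}\ \max_{X\in\mathcal T}h(X\setminus\text{tags}).$$

Define $\mathsf{entw}^+_\nu(P)$ in the same way with entropic $h$. These decompositions may regroup a derivation across its rules, as long as each bag tracks boundedly many rule applications.

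**Theorem 3.3.** *Let $P$ be any program, let $w=\max\{1,\mathsf{subw}^+_\nu(P)\}$, and let $\varepsilon>0$. On $(m,\nu)$-instances, a universal grounding of $P$ can be constructed in time $O(m^{w+\varepsilon})$. For some constant $j$, a universal grounding of $P^+$ with $c$ tag values can be constructed in time $O(c^jm^{w+\varepsilon})$.*

With $n=m^\nu$, the next bound shows that Theorem 3.3 implies (1) up to the factor $m^\varepsilon$.

**Proposition 3.4.** *If the IDB arities are at most $\alpha$, where $\alpha\ge1$, and the rule bodies have submodular width at most $\mathsf{sw}$, then*
$$\mathsf{subw}^+_\nu(P)\le(\alpha-1)\nu+\mathsf{sw}\cdot\max\{1,\alpha\nu\}.$$

***Lower Bounds.*** The following two results are proved in Appendix A.

**Theorem 3.5.** *Let $P$ be any program and let $e\ge0$.*

1. *If $e<\mathsf{entw}^*_\nu(P)$, then for infinitely many $m$ some $(m,\nu)$-instance has no universal grounding of size at most $m^e$.*
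2. *Suppose that, for a constant $j$, the program $P^+$ has $\mathsf{Trop}^+$-equivalent groundings of size $O(c^jm^e)$ on all $(m,\nu)$-instances with $c$ tag values. Then $e\ge\mathsf{entw}^+_\nu(P)$.*

Substituting the $c$ tag values into $P^+$ gives $c^{O(1)}$ renamed copies of the rules of $P$. Part 2 therefore constrains methods that work from the shapes of the rules and depend polynomially on their number, as rule-by-rule grounding does.

**Corollary 3.6.** *Let $P$ be regular. Let $b$ be the least integer such that every irredundant expansion has a tree decomposition with at most $b$ variables per bag. Over instances with $n$ constants, the smallest universal grounding has worst-case size $\Theta(n^b)$.*

**Table 1.** Summary of the exponents. Upper bounds in $m$ hold up to $\varepsilon$ and assume that the width is at least $1$.

| Programs | Measure | Upper bound | Lower bound | Lower bound applies to |
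|---|---|---|---|---|
| regular | $m$ | $\mathsf{subw}^*_\nu$ | $\mathsf{entw}^*_\nu$ | universal groundings |
| regular | $n$ | $b$ | $b$ | universal groundings |
| all | $m$ | $\mathsf{subw}^+_\nu$ | $\mathsf{entw}^+_\nu$ | bounds for $P^+$ that are polynomial in $c$ |

### 3.2 Applications

A grounding $G$ can be evaluated with $O(|G|)$ semiring operations if the semiring has constant rank, and with $O(|G|\log|G|)$ if it is absorptive and totally ordered [19]. For dioids of either kind, Theorems 3.2 and 3.3 thus bound the whole evaluation by $O(m^{w+\varepsilon})$.

Over the Boolean semiring, regularity can be replaced by a property of the query. The resulting statement covers monadic Datalog and arbitrary nestings of binary transitive closure with unions of CQs.

**Corollary 3.7.** *Suppose that the query computed by $P$ over the Boolean semiring is MSO-definable. Suppose also that it is equivalent to a possibly infinite union of patterns with $\mathsf{subw}_\nu\le w$, where $w\ge1$. Then it can be evaluated on $(m,\nu)$-instances in time $O(m^{w+\varepsilon})$, for every $\varepsilon>0$.*

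The construction also works online.

**Corollary 3.8.** *Take $P$ and $w$ as in Theorem 3.2 or 3.3, with $\nu=1$. Over the Boolean semiring, the target can be maintained under $m$ insertions into an initially empty instance in total time $O(m^{w+\varepsilon})$.*

The two examples below use $\nu=1$. We use the fact that connected sets of variables that pairwise intersect or are adjacent all meet a common bag [18]. The entropy functions come from clique embeddings [8]. In both examples, all expansions are irredundant, because the number of atoms determines the number of variables.

*Example 3.9.* The expansions of (2) are 4-cycles glued along rungs. A 4-cycle has submodular width $3/2$ [2]. Decomposing each cycle separately and joining the decompositions at the rungs gives $\mathsf{subw}_1^*\le3/2$.

Conversely, take the expansion with one cycle and three independent bits, each scaled to entropy $1/2$. Give one to $x$, one to $y$, and the third to both $x'$ and $y'$. Each atom sees at most two bits, and some bag sees all three. The optimal exponent of universal groundings is therefore exactly $3/2$.

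*Example 3.10.* The usual program for minimum-weight cycle has the directed cycles as its expansions. The bags $\{x_1,x_i,x_{i+1}\}$ give $\mathsf{subw}^*_1\le2$.

On a cycle with $2p+1$ variables, give each arc of $p$ consecutive variables its own bit, scaled to $1/(p+1)$. An atom sees $p+1$ bits, and some bag sees all $2p+1$. Letting $p$ grow shows that the optimal exponent of universal groundings is exactly $2$.

## 4 Index Construction

This section proves Theorem 3.1. We assign levels to small sets of constants so that low levels hold few sets and the level function is nearly submodular.

### 4.1 The Closure Algorithm

Let $\delta=\varepsilon/(4w)$. For an integer $q$, put

$$L=\lfloor w(1+\delta)q\rfloor+1,\qquad k=\lceil\sqrt L\,\rceil .$$

Since $k=\Theta(\sqrt q)$, we can fix $q$ large enough that

$$q\ge4/\varepsilon,\qquad k\ge r,\qquad 4kr+2\le\delta\nu q.\tag{3}$$

Then $L/q\le w+\varepsilon/2$. Let

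$$\beta=\max\big\{\lceil m^{1/q}\rceil,\ r+1+2^{k+1}(L+1)^2\big\}.$$

The algorithm keeps lists $F_0,\dots,F_L$ of sets of constants. Initially $F_0$ holds $\emptyset$ and the other lists are empty. To *insert $S$ at level $i$* means to append $S$ to $F_i$, unless $i>L$, $|S|>k$, or $S$ is already there. Let $F_j[Z]$ be the sublist of $F_j$ consisting of the supersets of $Z$, in order of insertion.

> **Algorithm 1.** Apply the following steps until nothing changes.
>
> - **Seed.** Insert the set of constants of each fact at level $q+1$. Insert each singleton at level $\lceil\nu q\rceil+1$.
> - **Project.** If $F_j[Z]$ has at least $\beta^d$ entries, for an integer $0\le d\le j$, insert $Z$ at level $j-d+1$.
> - **Join.** If $X$ is in $F_i[Z]$ and $Y$ is among the first $\beta^d$ entries of $F_j[Z]$, for an integer $d\ge0$, insert $X\cup Y$ at level $i+d+1$.
>
> Return the family $\mathcal B$ of all subsets of listed sets.

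**Lemma 4.1.** *At all times, $|F_\ell|\le\beta^\ell$ for every $\ell$. The algorithm runs in time $O(m^{w+\varepsilon})$.*

*Proof.* No step inserts at level $0$. We use induction on the insertions. Assume that the bounds hold, and count the enabled step instances with target level $\ell$, where $1\le\ell\le L$.

- There are at most $(r+1)\beta^{\ell-1}$ seeds, since $m\le\beta^q$ and $n\le r\beta^{\lceil\nu q\rceil}$.
- In a projection, $j$ determines $d=j-\ell+1$. Each member of $F_j$ has at most $2^k$ subsets. So at most $2^k\beta^j/\beta^d=2^k\beta^{\ell-1}$ sets $Z$ qualify for each $j$.
- In a join, $i$ determines $d=\ell-1-i$. For each pair $(i,j)$, there are at most $\beta^i\cdot2^k\cdot\beta^d=2^k\beta^{\ell-1}$ triples $(X,Z,Y)$.

The total is at most $\beta^\ell$ by the choice of $\beta$. Lists grow only at their ends, so an enabled instance stays enabled. The count therefore includes every earlier insertion at level $\ell$, as well as the next one. This proves the bound.

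For the running time, store the nonempty lists $F_j[Z]$ in a balanced search tree, and keep a queue of enabled instances with target level at most $L$. An insertion extends at most $2^k$ of these lists, and their lengths reveal the new projections.

To find the joins in which the new set is $X$, scan the appropriate prefixes of the lists $F_j[Z]$. To find those in which it is $Y$, check its position in $F_j[Z]$ and scan the eligible lists $F_i[Z]$. Each scanned entry yields an instance counted above, and each instance is found at most twice. The total time is $\widetilde O(\beta^L)=\widetilde O(m^{w+\varepsilon/2})$. ∎

### 4.2 From Levels to Polymatroids

For $|S|\le k$, let $\lambda(S)$ be the least level that contains $S$ at termination, or $L+1$ if there is none. If a step calls for inserting such an $S$ at level $\ell$, then $\lambda(S)\le\ell$, whether or not $\ell\le L$.

**Lemma 4.2.** *For sets of at most $k$ constants:*

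1. *If $Z\subseteq Y$, then $\lambda(Z)\le\lambda(Y)+1$.*
2. *If $Z\subseteq X\cap Y$ and $|X\cup Y|\le k$, then $\lambda(Z)+\lambda(X\cup Y)\le\lambda(X)+\lambda(Y)+3$.*

*Proof.* Part 1 is trivial if $\lambda(Y)=L+1$. Otherwise it follows from Project with $d=0$.

If $\lambda(X)$ or $\lambda(Y)$ equals $L+1$, then part 2 follows from part 1 and $\lambda(X\cup Y)\le L+1$. Otherwise let $i=\lambda(X)$ and $j=\lambda(Y)$. The list $F_j[Z]$ contains $Y$, so some integer $d\ge 0$ satisfies

$$\beta^d\le|F_j[Z]|<\beta^{d+1}.$$

By Lemma 4.1, $d\le j$. Project gives $\lambda(Z)\le j-d+1$. Join, with parameter $d+1$, gives $\lambda(X\cup Y)\le i+d+2$. Add the two inequalities. ∎

*Proof of Theorem 3.1.* Fix a match $t$ of a pattern $Q$. We remove the errors in Lemma 4.2 with a concave correction, as Marx does [17]. We then truncate, so that the size of $Q$ is irrelevant.

Let $\psi(s)=2s(2k-s)$ for $0\le s\le k$. Its increments are at least $2$, and $\psi(s)\le4ks$. Whenever $|X\cup Y|\le k$,

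$$\psi(|X|)+\psi(|Y|)-\psi(|X\cup Y|)-\psi(|X\cap Y|)=4\,|X\setminus Y|\,|Y\setminus X|.\tag{4}$$

For a set $X$ of variables, define

$$g(X)=\begin{cases}\min\{L,\ \lambda(t(X))+\psi(|X|)\}&\text{if }|X|\le k,\\ L&\text{otherwise.}\end{cases}$$

For $k/2<s\le k$ we have $\psi(s)>k^2\ge L$. Hence

$$g(X)<L\ \Longrightarrow\ |X|\le k/2\ \text{ and }\ t(X)\in\mathcal B.\tag{5}$$

We claim that $g$ is a polymatroid. Clearly $g(\emptyset)=0$. Monotonicity follows from Lemma 4.2(1) and the increments of $\psi$.

Submodularity is trivial for nested sets $X,Y$. If $g(X)=L$ or $g(Y)=L$, it follows from monotonicity and $g\le L$. In the remaining case, (5) gives $|X\cup Y|\le k$. Apply Lemma 4.2(2) to $t(X)$, $t(Y)$ and $Z=t(X\cap Y)$. The error is at most $3$, while the right side of (4) is at least $4$. This proves the claim.

By the seeds and (3), an atom has $g$-value at most $q+1+4kr\le(1+\delta)q$. A variable has $g$-value at most $\nu q+2+4k\le(1+\delta)\nu q$. Thus

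$$h=\frac{g}{(1+\delta)q}\in\Gamma_\nu(Q).$$

If $h(X)\le w$, then $g(X)<L$, and (5) completes the proof. ∎

## 5 Grounding of Regular Datalog

Call a match *$(k,\mathcal B)$-supported* if its pattern has a tree decomposition whose bags have at most $k$ variables and are mapped into $\mathcal B$.

**Lemma 5.1.** *Fix a regular class $\mathcal Q$ and an integer $k$. Given an instance with at most $m$ facts and a subset-closed family $\mathcal B$ of sets of at most $k$ constants, we can construct a grounding $G$ of size $O(|\mathcal B|)$ in time $\widetilde O(m+|\mathcal B|)$ such that, for every $\bar a$:*

1. *each member of $\mathrm{Mon}_G(\bar a)$ is the monomial of a match, with answer $\bar a$, of a pattern in $\mathcal Q$;*
2. *each such match that is $(k,\mathcal B)$-supported has its monomial in $\mathrm{Mon}_G(\bar a)$.*

*Proof.* For an $s$-fragment $F$ and a partial injection $\pi:[s']\to[s]$, define the $s'$-fragment $\pi F$ as follows. Its port $i$ is the old port $\pi(i)$ if that is defined, and a new isolated variable otherwise. Ignoring ports,

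$$(\pi F)\parallel C\cong F\parallel(\pi^{-1}C),\qquad (F\parallel F')\parallel C\cong F\parallel(F'\parallel C).$$

Hence $\pi$ and $\parallel$ are well defined on $\equiv$-classes. The classes with at most $k$ ports, and these operations on them, form a table of constant size.

Introduce a variable $y_{\kappa,\bar a}$ for each class $\kappa$ with $s\le k$ ports and each $s$-tuple $\bar a$ whose set of entries is in $\mathcal B$. We view an atom $A$ as a fragment whose ports are its distinct variables. We write $A[\bar a]$ for the result of substituting $\bar a$ for these ports. Each line below adds a term to the equation of its left side.

- **(a)** $y_{\kappa,()}\leftarrow\mathbf 1$, where $\kappa$ is the class of the empty fragment.
- **(b)** $y_{\kappa,\bar a}\leftarrow A[\bar a]$, where $A$ is an EDB atom of class $\kappa$ and $A[\bar a]\in I$.
- **(c)** $y_{\kappa\parallel\kappa',\bar a}\leftarrow y_{\kappa,\bar a}\otimes y_{\kappa',\bar a}$.
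- **(d)** $y_{\pi\kappa,\bar a'}\leftarrow y_{\kappa,\bar a}$, where $\pi$ is total or onto, and $a'_i=a_{\pi(i)}$ whenever $\pi(i)$ is defined.
- **(e)** $T(\bar a')\leftarrow y_{\kappa,\bar a}$, where $A$ is an $\mathsf{Out}$ atom with $\kappa\parallel A\in\mathcal Q$ and $A[\bar a]=\mathsf{Out}(\bar a')$.

Each set in $\mathcal B$ underlies $O(1)$ tuples. In (d), one of the two tuples determines the other, given $\pi$. So there are $O(|\mathcal B|)$ terms, and they can be listed in the stated time.

For part 1, we show by induction that each derivation of $y_{\kappa,\bar a}$ yields an $\mathsf{Out}$-free fragment of class $\kappa$ and a map of its variables to constants. The map sends the ports to $\bar a$, and it sends the atoms to the facts of the derivation, with multiplicity. This is immediate for (a) and (b). In (c), the two maps agree on the ports and can be combined. In (d), we extend the map to the new isolated ports. Finally, (e) completes the fragment to a pattern of $\mathcal Q$.

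For part 2, take a decomposition that supports a match $t$. Root it at a bag containing the head, and assign each EDB atom to one bag containing it. For a node $u$, let $H_u$ consist of the variables and assigned atoms in the subtree of $u$, with the bag of $u$ as its ports. We derive $y_{[H_u],\,t(\text{ports})}$ bottom-up, with the monomial that $t$ gives to $H_u$.

For each child of $u$, use (d) to drop the ports missing from the bag of $u$, and use it again to add the remaining variables of that bag. Give the same ports to the empty fragment and to each atom assigned to $u$. Then glue all these fragments by (c). Since the bags containing a variable are connected, the result is $H_u$. Every tuple used has its entries in the image of a bag, so its variable exists. At the root, drop the ports outside the head and apply (e). ∎

*Proof of Theorem 3.2.* Compute $\mathcal B$ by Theorem 3.1, and apply Lemma 5.1 to the class of expansions. Part 1 gives $\mathrm{Mon}_G(\bar a)\subseteq\mathrm{Mon}_P(\bar a)$.

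Conversely, each member of $\mathrm{Mon}_P(\bar a)$ comes from a match $t$ of an irredundant expansion $Q$. Take $h$ from Theorem 3.1. Since $\mathsf{subw}_\nu(Q)\le w$, some tree decomposition has $h(X)\le w$ on every bag. Thus $t$ is $(k,\mathcal B)$-supported, and part 2 applies. ∎

A match may be derived many times in $G$. This is why we need $\oplus$ to be idempotent.

*Proof of Corollary 3.7.* Let $\mathcal Q$ consist of all patterns on which the query returns the head tuple, when the pattern is read as a database. This class is regular by Fact 2.1, and it contains every member of the given union. Datalog queries are preserved under homomorphisms, so every match of a pattern in $\mathcal Q$ yields a correct answer. Every correct answer has a supported match, by Theorem 3.1 and the width bound. Apply Lemma 5.1 and evaluate the grounding in linear time. ∎

## 6 Grounding of General Datalog

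Call an expansion $Q$ *rigid* if every homomorphism from an expansion of the same program to $Q$ is an isomorphism.

**Lemma 6.1.** *For every $P$, the program $P^+$ is regular and all its expansions are rigid.*

*Proof.* By the definition of unfolding, a pattern with a head of the right arity is an expansion of $P^+$ exactly when the following conditions hold.

1. No variable occurs in both a tag position and a non-tag position. There is exactly one $\mathsf{Root}$ atom.
2. Each tag $z$ is the first argument of exactly one atom $N_\rho(z,z_1,\dots,z_p)$. Labelling $z$ by $\rho$ and taking $z_1,\dots,z_p$ as its distinct, ordered children gives a tree rooted at the $\mathsf{Root}$ tag. The root is labelled by a rule for $T$. The $i$-th child of a node is labelled by a rule for that node's $i$-th IDB atom.
3. A tag labelled $\rho$ carries exactly one atom $R_{\rho,l}$ for each $l$. There are no further EDB atoms.
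4. Two non-tag positions, in atoms or in the head, hold the same variable exactly when their slots are connected.

In condition 4, a *slot* is a pair $(z,x)$, where $x$ is a variable of the rule labelling $z$. Each non-tag position names a slot. The slot of the $l$-th argument of a node's $i$-th IDB atom is linked to the slot of the $l$-th head variable of its $i$-th child. Connectivity refers to these links.

A set of slots can be represented by a fixed number of sets of tags. Connectivity of slots is therefore expressible in MSO, and so are conditions 1–3. Fact 2.1 gives regularity.

A homomorphism between expansions sends the root tag to the root tag. By condition 2 and induction on depth, it is an isomorphism of the labelled trees. By condition 3, it is bijective on atoms. By condition 4, it is bijective on the remaining variables. ∎

*Proof of Theorem 3.3.* Choose $j$ for which the supremum in the definition of $\mathsf{subw}^+_\nu(P)$ is at most $w+\varepsilon/3$. Given an instance of $P^+$, erase its tags and apply Theorem 3.1 with width $w+\varepsilon/3$ and error $\varepsilon/3$. Let $\mathcal B^+$ consist of the unions of a member of $\mathcal B$ with at most $j$ tag values. Then $|\mathcal B^+|=O(c^jm^{w+2\varepsilon/3})$.

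A match of an expansion $Q$ restricts to a match of $Q^-$, for which Theorem 3.1 supplies a polymatroid $h$. By the choice of $j$, some decomposition in $\mathrm{TD}_j(Q)$ has $h$-value at most $w+\varepsilon/3$ on the non-tag part of every bag. So the match is $(k+j,\mathcal B^+)$-supported. Lemmas 6.1 and 5.1 now give a universal grounding of $P^+$ within the stated time.

For $P$ itself, use a single tag value $\star$. Create the facts $\mathsf{Root}(\star)$ and $N_\rho(\star,\dots,\star)$, and create $R_{\rho,l}(\star,\bar a)$ for each input fact $R_l(\bar a)$. This instance has $O(m)$ facts, and its derivation trees correspond to those of $P$. Ground it. Then replace the first two kinds of coefficient by $\mathbf 1$ and the third kind by $R_l(\bar a)$. ∎

*Proof of Proposition 3.4.* Fix an expansion $Q$ of $P^+$ and $h\in\Gamma_\nu(Q^-)$. At a tag labelled $\rho$, pull $h$ back to the variables of $\rho$. The result is a polymatroid that is at most $1$ on EDB atoms and at most $\alpha\nu$ on IDB atoms. So the body of $\rho$ has a decomposition whose bags have value at most $\mathsf{sw}\cdot\max\{1,\alpha\nu\}$.

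If the head is nonempty, add all its variables but one to every bag. This costs at most $(\alpha-1)\nu$, and some bag now contains the head. Add the tags of the $N_\rho$ atom to every bag as well.

Join the head bag of each child to a bag of its parent containing the corresponding IDB atom. Linked slots then lie in adjacent bags, and both of these bags contain the child's tag. We obtain a tree decomposition of $Q$ whose number of tags per bag is bounded in terms of $P$. ∎

*Proof of Corollary 3.8.* Restart whenever the number of facts doubles, so that $\beta$ is fixed between restarts. A new fact adds seeds, after which Algorithm 1 resumes. Lemma 4.1 bounds the work of the entire run, and Lemma 4.2 holds each time the closure is complete. The grounding only gains terms, $O(1)$ for each new fact or set. Boolean forward propagation handles each term $O(1)$ times. The costs of the runs form a geometric series. ∎

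## 7 Related Work

**Complexity of Datalog.** The closest work is [19], whose question and two-phase framework we adopt. Fattebert et al. [10] bound the sizes of IDB relations. Program (2) shows that a grounding can be smaller than those relations. Frisk et al. [12] study the number of fixpoint iterations, and Fan, Koutris and Roy [7] study the depth of provenance circuits.

**Expansions and Automata.** Courcelle [6] studied expansions as a graph language. Lemma 5.1 is the standard automaton construction for a recognizable class [5], restricted to a given family of bags. Over the Boolean semiring, related tools include canonical programs for MSO queries [4] and the semantic treewidth of conjunctive regular path queries [11]. These count the variables in a bag. The index is what lets us use submodular width.

**Submodular Width.** Marx's algorithm [17], PANDA [2, 3] and Jaguar [1] attain submodular width for a fixed CQ. We borrow the concave correction from Marx. The Project and Join steps are an enumerative form of the Kolmogorov–Levin proof of symmetry of information [20]. To our knowledge, the resulting index for all queries at once is new, as is its use for recursion.

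**Circuits.** Fan, Koutris and Zhao [9] proved entropic lower bounds for semiring circuits of a fixed CQ. Komarath, Pandey and Rahul [15] proved the treewidth bound for monotone arithmetic circuits. Appendix A adapts their parse-tree method to programs and recursive groundings. Its passage from tropical functions to monomials is standard [14].

## 8 Conclusion

Over dioids, a regular Datalog program can be grounded at the submodular width of its expansions, and every program can be grounded at its tagged width. Both results come from one index, computed without reference to the program. The hidden constants grow rapidly with $1/\varepsilon$, and the algorithm must be supplied with an upper bound on the width.

Three questions remain open. Are the two widths computable? Is the entropic lower bound the exact exponent of grounding size for regular programs? What is the right width when $\oplus$ is not idempotent?

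## A Lower Bounds

Let $Q$ be an expansion of a program, and give its variables pairwise disjoint domains. Let $t$ be a finitely supported random assignment of values from these domains. Let $I_t$ contain the image of every atom of $Q$ under every outcome of $t$.

**Lemma A.1.** *Suppose that every tree decomposition of $Q$ has a bag $X$ such that each value of $t|_X$ has probability at most $1/K$. Let $G$ be a grounding for $I_t$. Assume that either*

- *(i) $Q$ is irredundant and $G$ is universal, or*
- *(ii) $Q$ is rigid and $G$ is $\mathsf{Trop}^+$-equivalent to the program.*

*Then $|G|=\Omega(K)$, with a constant depending only on $Q$.*

*Proof.* Project each constant to the variable whose domain contains it. Call a monomial *transversal* if its facts project to the multiset of atoms of $Q$. We first establish two properties.

- **(A)** For each outcome of $t$, with answer $\bar a$, its monomial is in $\mathrm{Mon}_G(\bar a)$.
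- **(B)** A transversal monomial in $\mathrm{Mon}_G(\bar a)$, together with $\bar a$, uses only one constant from each domain.

In case (i), property (A) follows from universality. A transversal monomial of $G$ comes from a match of some expansion $Q'$. Projecting this match gives a homomorphism $Q'\to Q$ that is bijective on atoms. By irredundancy it is an isomorphism, which proves (B).

In case (ii), let $Q$ have $d$ atoms. By rigidity, these atoms are distinct, and every match of an expansion in $I_t$ projects to an isomorphism. Such a match therefore uses $d$ distinct facts and one constant from each domain.

Given $\mu\in\mathrm{Mon}_G(\bar a)$, assign cost $0$ to its facts and $\infty$ to all others. The output $T(\bar a)$ has cost $0$, so some match with answer $\bar a$ uses only facts of $\mu$. If $\mu$ has degree $d$, it is the monomial of that match. This proves (B).

Next, assign cost $1$ to the facts of an outcome of $t$ and $\infty$ to all others. Its answer has cost $d$, so $G$ has a monomial of degree $d$ on these facts for that answer. By the preceding paragraph, this monomial uses $d$ distinct facts. This proves (A).

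Now split the products of $G$ so that each term has at most two factors. This preserves the monomials and increases the size by a constant factor. For each outcome of $t$, fix a derivation given by (A), and identify its fact leaves with the atoms of $Q$. For a node $u$, let $S_u$ be the set of atoms below it. Let $\partial u$ be the set of variables of $S_u$ that also occur in another atom outside $S_u$ or in the head.

We claim that the symbol at $u$ and the set $S_u$ determine the values on $\partial u$. Suppose that the derivations of two outcomes have nodes with the same symbol and the same set of atoms. Replace the subtree in the first derivation by the subtree in the second. The result is a derivation of a transversal monomial. By (B), the two outcomes agree on $\partial u$.

Give each fact leaf the variables of its atom as a bag, and give each leaf $\mathbf 1$ the empty bag. Give each internal node the union of $\partial u$ over its children $u$. The bags containing a variable form the smallest subtree connecting its leaves, together with the root if it is a head variable. So this is a tree decomposition of $Q$.

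By the claim, an internal bag and its values are determined by one term of $G$ and at most two sets of atoms. A leaf bag and its values are determined by a coefficient and an atom. Across all outcomes, only $O(|G|)$ pairs $(X,t|_X)$ therefore occur. Each outcome realizes such a pair of probability at most $1/K$. A union bound gives $1\le O(|G|)/K$. ∎

**Lemma A.2.** *Let $h$ be entropic and let $\gamma>0$. For arbitrarily large $M$, there is a finitely supported random assignment $t$ with disjoint domains and the following property. For every set $X$ of variables, $t|_X$ takes at most $M^{h(X)+\gamma}$ values, each with probability at most $2M^{-h(X)+\gamma}$.*

*Proof.* Write $h(X)=H(\xi|_X)/s$ for a finitely supported random assignment $\xi$ and some $s>0$. Give each variable the vector of its values in $\ell$ independent copies of $\xi$, marked with the name of the variable. Put $M=2^{s\ell}$.

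By the law of large numbers, for large $\ell$ the following event has probability at least $1/2$: for every $X$, the observed value on $X$ has probability between $M^{-h(X)-\gamma}$ and $M^{-h(X)+\gamma}$. Condition on this event. ∎

*Proof of Theorem 3.5, part 1.* Choose $\theta>e$, an irredundant expansion $Q$ and an entropic $h\in\Gamma_\nu(Q)$ such that every tree decomposition has a bag of value at least $\theta$. Choose $\gamma>0$ with

$$\theta-\gamma>e(1+3\gamma/\nu).$$

Take $t$ from Lemma A.2. The instance $I_t$ has $O(M^{1+\gamma})$ facts and $O(M^{\nu+\gamma})$ constants. For large $M$, it is an $(m,\nu)$-instance with $m=\lceil M^{1+3\gamma/\nu}\rceil$. By Lemma A.1(i), every universal grounding has size $\Omega(M^{\theta-\gamma})$. This exceeds $m^e$ for large $M$. ∎

*Proof of Theorem 3.5, part 2.* Suppose that $e<\theta<\mathsf{entw}^+_\nu(P)$. Choose $\gamma>0$ so that $\gamma$ times the arity of each $N_\rho$ is at most $1$, and

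$$\theta-\gamma>2\gamma j+e(1+3\gamma/\nu).\tag{6}$$

Let $j'=\lceil \theta/\gamma\rceil$. By the definition of $\mathsf{entw}^+_\nu$, there are an expansion $Q$ of $P^+$ and an entropic $h\in\Gamma_\nu(Q^-)$ such that every decomposition in $\mathrm{TD}_{j'}(Q)$ has a bag of value at least $\theta$.

Extend $h$ by making the tags mutually independent and independent of the other variables, each with value $\gamma$. Now every tree decomposition of $Q$ has a bag of value at least $\theta$. Indeed, either it belongs to $\mathrm{TD}_{j'}(Q)$, or one of its bags has more than $j'$ tags.

Each atom has value at most $1+\gamma$. Lemma A.2 thus gives an instance with $O(M^{1+2\gamma})$ facts, $O(M^{\nu+\gamma})$ non-tag constants and $c=O(M^{2\gamma})$ tag values. For large $M$, it is an $(m,\nu)$-instance with $m=\lceil M^{1+3\gamma/\nu}\rceil$.

The expansion $Q$ is rigid by Lemma 6.1. By Lemma A.1(ii), every $\mathsf{Trop}^+$-equivalent grounding has size $\Omega(M^{\theta-\gamma})$. By (6), this contradicts the bound $O(c^jm^e)$. ∎

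*Proof of Corollary 3.6.* The number $b$ is finite, because every expansion has a decomposition with one bag per rule application.

For the upper bound, apply Lemma 5.1 with $k=b$ and the family of all sets of at most $b$ constants. Every match of an irredundant expansion is supported, so the grounding is universal. Its size is $O(n^b)$.

For the lower bound, take an irredundant expansion all of whose decompositions have a bag with at least $b$ variables. Let its variables be independent and uniform on disjoint domains of size $\Theta(n)$, with at most $n$ constants in total. Lemma A.1(i) applies with $K=\Omega(n^b)$. ∎
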